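# Every Finite Index Map Fixing Zero Is a Composite of Three Tractable CuTe Layouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Carlisle, Shah, Stern and VanKoughnett base their categorical treatment of CuTe on the class of *tractable* layouts. We determine what this class generates under composition of functions. Every layout function is a composite of two tractable ones, and so is every XOR swizzle. Every map $[0,n)\to[0,n)$ fixing $0$ is a composite of three, using intermediate indices of $O(n)$ bits. Both bounds are optimal: three tractable layouts need $(1-o(1))n$ bits for almost all permutations fixing $0$, and an explicit permutation is not a composite of two layouts with non-negative strides, whatever their sizes. For $b$-bit indices, with $b$ at least a sufficiently large constant times $\log n$, the worst-case number of factors is $\Theta(1+n\log n/(b\log b))$ for tractable layouts and $\Theta(1+n\log n/b^2)$ for arbitrary layouts. Finally, boundedly many tractable layouts on indices of polynomial length compute exactly the functions in non-uniform $\mathsf{TC}^0$ that fix $0$.

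# 1 Introduction

A **layout** converts an index into an address by splitting it into digits and taking a weighted sum. GPU kernels apply several layouts in succession, for instance to pass from a thread to a tile position and from there to memory. Carlisle, Shah, Stern and VanKoughnett [1] describe the **tractable** layouts by morphisms in categories $\mathbf{Tuple}$ and $\mathbf{Nest}$. They compute the composite of two such layouts when the adjacent tuples have a mutual refinement. It is natural to look for a somewhat larger class in which composition always succeeds.

To see what such a class must contain, take the tractable layouts
$$A=(4):(3),\qquad B=(4,3):(1,0).$$
The first multiplies by $3$ and the second reduces modulo $4$:

| $x$ | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\Phi_A(x)$ | 0 | 3 | 6 | 9 |
| $\Phi_B(\Phi_A(x))$ | 0 | 3 | 2 | 1 |

The adjacent tuples are $(3,4)$ and $(4,3)$, and they have no mutual refinement. In binary, the last row is the **swizzle** $(x_0,x_1)\mapsto(x_0,x_0\oplus x_1)$. It is not a layout function, since every layout of size $4$ satisfies $\Phi(3)=\Phi(1)+\Phi(2)$.

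We show that one more factor produces every finite map fixing $0$. Thus no class of index maps short of all of them contains the tractable layout functions and is closed under composition. We also find the cost of such factorizations, up to constant factors.

## 1.1 Summary of main results

As in [1], strides are non-negative integers. A map $f$ is **pointed** if $f(0)=0$. A **chain** is a sequence of layouts applied one after another. Its **length** is the number of layouts, and its **width** is the number of bits needed for its indices (Definition 2.1).

Our first result says that tractability costs at most one extra factor.

**Theorem A** (see 2.5, 2.7, 4.4). *Every chain of length $k$ and width $b$ computes the same function as a tractable chain of length $k+1$ and width $O(b^2)$. For $k=1$ the order $b^2$ is optimal. Every $\mathbb F_2$-linear map on binary indices is computed by two tractable layouts.*

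Our main result is a normal form with three factors, of which only the middle one depends on the map.

**Theorem B** (see 3.4, 4.2, 4.4). *For every $n\ge2$ there are integers $D$, $M$ and $b=O(n)$ such that each pointed map $f:[0,n)\to[0,n)$ has the form*
$$f(x)=\Phi_{P}(Dx)\bmod M,$$
*where the layout $P$ permutes $b$ binary digits. This is a tractable chain of length three and width $O(n)$. Moreover:*

1. *For $n\ge49$, the permutation $(2\;48)(5\;47)$ of $[0,n)$ is not computed by two layouts, tractable or not, of any width.*
2. *Almost all pointed permutations of $[0,n)$ need width at least $(1-o(1))n$ in a tractable chain of length three.*

Narrower chains must be longer. Let $k_{\rm tr}(n,b)$ be the least $k$ such that every pointed map $[0,n)\to[0,n)$ has a tractable chain of length at most $k$ and width at most $b$. Define $k_{\rm all}(n,b)$ in the same way with arbitrary layouts.

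**Theorem C** (see 5.3). *There is a constant $C$ such that, uniformly for $n\ge2$ and $b\ge C\log n$,*
$$k_{\rm tr}(n,b)=\Theta\Big(1+\frac{n\log n}{b\log b}\Big),\qquad k_{\rm all}(n,b)=\Theta\Big(1+\frac{n\log n}{b^2}\Big).$$

Finally, we identify the maps whose chains are both short and narrow.

**Theorem D** (see 5.4). *A family of pointed maps from $r$-bit integers to $r^{O(1)}$-bit integers has tractable chains of bounded length and width $r^{O(1)}$ if and only if it lies in non-uniform $\mathsf{TC}^0$.*

These results concern the expressive power of index arithmetic. We have not optimized constants, and we do not propose the factorizations as practical kernels.

## 1.2 Organization

Section 2 introduces chains and converts arbitrary layouts into tractable ones. Section 3 constructs the three-factor normal form. Section 4 contains the lower bounds. Section 5 proves Theorems C and D.

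## 1.3 Related work

- **Completeness of layouts.** The closest result is due to Cecka [2, §2.4.3], who shows that every pointed map on $[0,n)$ is a composite of finitely many layouts. His construction uses a number of layouts that grows linearly with $n$. Its last factor has the values of the map as strides, so it is generally not tractable. Theorem B reduces the length to the optimal value three and makes every factor tractable.

- **Layout algebras.** An and Zhou [3] retain composites that are not layouts and give a test for when they simplify. We use the floor expansion (1) below, which appears there as Lemma 3. Swizzles have been accommodated by $\mathbb F_2$-linear layouts [4], by integer set relations [5], and by generalized strides [2]. Theorem A obtains them from two ordinary tractable layouts.

- **Circuit synthesis.** Counting descriptions to get a lower bound, and matching it by cutting a table into blocks, is the method of Shannon [6] and Lupanov [7]. Using one multiplication to fill many fields of a word is also standard; see [8]. That bounded chains of polynomial width lie in $\mathsf{TC}^0$ already follows from the theory of integer division [9]. The new direction of Theorem D is the converse.

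- **Cyclotomic determinants.** The matrix in Lemma 3.1 is a relative of the Maillet and Demjanenko matrices [10, 11], whose determinants involve relative class numbers. The divisibility of such numbers by a fixed prime in a cyclotomic tower is a classical subject [12]. We prove the elementary case we need and claim no novelty for it.

## 1.4 Notation

Logarithms have base $2$. We write $[0,n)=\{0,\dots,n-1\}$ and $\mathsf{bit}_j(y)=\lfloor y/2^j\rfloor\bmod2$. The symbol $[\mathcal P]$ is $1$ if the statement $\mathcal P$ holds and $0$ otherwise.

Nesting does not affect layout functions, so we use flat layouts $L=(s_1,\dots,s_m):(d_1,\dots,d_m)$. The **prefix products** of $L$ are $N_i=s_1\cdots s_{i-1}$ for $1\le i\le m+1$, and $\mathsf{size}(L)=N_{m+1}$. The layout function on $[0,\mathsf{size}(L))$ is
$$\Phi_L(x)=\sum_{i=1}^m d_i\big(\lfloor x/N_i\rfloor\bmod s_i\big)=\sum_{i=1}^m(d_i-s_{i-1}d_{i-1})\lfloor x/N_i\rfloor,\tag{1}$$
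where $s_0d_0=0$. We put $\mathsf{cosize}(L)=1+\max\Phi_L$.

We discard modes with $s_i=1$ whenever they occur. This changes neither function, size nor cosize, and preserves tractability. A layout is then **tractable** if its modes of non-zero stride can be ordered so that $sd$ divides $d'$ whenever $s':d'$ follows $s:d$. It is a **projection** if its modes of non-zero stride, in their given order, form a column-major layout. Projections are tractable.

# 2 Chains of layouts

## 2.1 Basic definitions

**Definition 2.1.** A *chain* on $[0,n)$ of *length* $k\ge1$ is a sequence of layouts $L_1,\dots,L_k$ with $\mathsf{size}(L_1)=n$ and $\mathsf{cosize}(L_i)\le\mathsf{size}(L_{i+1})$. It *computes* $\Phi_{L_k}\circ\cdots\circ\Phi_{L_1}$. Its *width* is the least integer $b\ge1$ such that all sizes and cosizes are at most $2^b$. It is *tractable* if each $L_i$ is.

Every chain computes a pointed map. A layout in a chain of width $b$ has at most $b$ modes.

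**Observation 2.2.** We will use two operations.

1. *Padding.* Suppose a composite of layout functions is defined on all of $[0,n)$, but some inequality $\mathsf{cosize}(L_i)\le\mathsf{size}(L_{i+1})$ fails. Append to $L_{i+1}$ a mode of size $\lceil\mathsf{cosize}(L_i)/\mathsf{size}(L_{i+1})\rceil$ and stride $0$. This preserves its old values, its cosize and its tractability. Doing so for all $i$ gives a chain and adds at most one to the width. We pad without further comment.

2. *Absorption.* Let $Y$ be a projection, and let $X$ be a layout whose shape consists of the sizes of the modes of $Y$ with non-zero stride. Giving those modes the strides of $X$ yields a layout with function $\Phi_X\circ\Phi_Y$. It has the size of $Y$ and the cosize of $X$, and it is tractable if $X$ is.

## 2.2 From layouts to tractable layouts

The strides of a tractable layout divide one another, but this says little about their residues. We use this freedom to store arbitrary strides in a middle digit.

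**Lemma 2.3.** *Let $L$ be a layout of size $N$ with $m$ modes, and let $K\ge\mathsf{cosize}(L)$ be an integer. There is a tractable chain $A,B$ computing $\Phi_L$, where $A$ has the shape of $L$ and $B=(E,K,H):(0,1,0)$ for some $E,H$. All its sizes and cosizes are at most $(NK)^{2m+3}$.*

*Proof.* Put $E=N^2K$, $M=EK=(NK)^2$ and $u_i=1+Ed_i/N_i$. Since $N_i$ divides $N$, we have $u_i\equiv1\pmod{NK}$, so $u_i$ is a unit modulo $M$. Choose $k_1,\dots,k_m\in\{1,\dots,M\}$ successively so that
$$k_1\cdots k_i\equiv u_i\pmod M.$$
Give $A$ the strides $D_i=N_ik_1\cdots k_i$. Then $D_{i+1}=s_iD_ik_{i+1}$, so $A$ is tractable and has cosize at most $H:=NM^m$.

If $x$ has digits $x_i$, then
$$\Phi_A(x)\equiv\sum_i x_i(N_i+Ed_i)=x+E\,\Phi_L(x)\pmod{EK}.$$
Since $x<E$ and $\Phi_L(x)<K$, it follows that $\lfloor\Phi_A(x)/E\rfloor\bmod K=\Phi_L(x)$. The largest of the sizes and cosizes is $\mathsf{size}(B)=NM^{m+1}\le(NK)^{2m+3}$. ∎

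**Example 2.4.** For the non-tractable layout $L=(2,2):(1,1)$ and $K=3$, we get $E=48$ and $A=(2,2):(49,11858)$. Modulo $144$, the values of $\Phi_A$ are $0,49,50,99$. Their quotients by $48$ are $0,1,1,2$.

**Theorem 2.5.** *Suppose $f$ has a chain of length $k$ and width $b$. Then $f$ has a tractable chain of length $k+1$ and width $O(b^2)$. If the last layout of the given chain is tractable, length $k$ suffices.*

*Proof.* Factor each $L_i$ into $A_i,B_i$ by Lemma 2.3, with $K=\mathsf{size}(L_{i+1})$ for $i<k$ and $K=\mathsf{cosize}(L_k)$ for $i=k$. For $i<k$, split the middle mode of $B_i$ according to the shape of $A_{i+1}$, and absorb $B_i$ into $A_{i+1}$. This leaves $k+1$ tractable layouts, of width at most $2b(2b+3)$. If $L_k$ is tractable, leave it unfactored and, when $k>1$, absorb $B_{k-1}$ into it. ∎

## 2.3 Swizzles

**Lemma 2.6.** *Let $\ell_0,\dots,\ell_{t-1}$ be integer linear forms, without constant terms, in the $u\ge1$ bits of $z\in[0,2^u)$. For each integer $R\ge1$, the map*
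$$z\longmapsto\sum_{j<t}2^j\big(\lfloor\ell_j(z)/R\rfloor\bmod2\big)$$
*has a chain $X,Y$ of width $O(u+t\log(2Ru))$. Here $X$ has shape $(2,\dots,2)$, and $Y$ is a projection onto $t$ modes of size $2$.*

*Proof.* Reduce the coefficients of $\ell_j$ into $[0,2R)$. The resulting form $\ell'_j$ is congruent to $\ell_j$ modulo $2R$ and takes values in $[0,2Ru)$. The sum $\sum_j(2Ru)^j\ell_j'(z)$ is a linear form in the bits of $z$ with non-negative coefficients, which defines $X$. Take
$$Y=(R,2,u,\;R,2,u,\;\dots):(0,1,0,\;0,2,0,\;\dots),$$
with stride $2^j$ in the middle of the $j$th triple. ∎

**Corollary 2.7.** *Every $\mathbb F_2$-linear map $[0,2^u)\to[0,2^t)$ has a tractable chain of length two and width polynomial in $u+t$.*

*Proof.* Apply Lemma 2.6 with $R=1$, and then Theorem 2.5. ∎

# 3 Factorization into three layouts

We first find a multiplier $D$ with $O(n)$ bits such that the bits of $Dx$, viewed as functions of $x$, span all pointed functions modulo any power of $5$. We then realize the required coefficients by moving those bits to suitable positions.

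Recall that a primitive root modulo $p^2$, for an odd prime $p$, is a primitive root modulo every power of $p$. Hence $2$ and $5$ are primitive roots modulo all powers of $3$, and $2$ is a primitive root modulo all powers of $5$.

## 3.1 Parities of residues

For $q=3^\kappa$, define $h_q:\mathbb Z/q\to\mathbb F_5$ by $h_q(0)=0$ and $h_q(y)=(-1)^y$ for $0<y<q$. This function is odd: $h_q(-y)=-h_q(y)$.

**Lemma 3.1.** *The functions $y\mapsto h_q(ay)$, for $a\in\mathbb Z/q$, span the space $V$ of odd functions $\mathbb Z/q\to\mathbb F_5$.*

*Proof.* We use induction on $\kappa$. For $\kappa=0$ we have $V=0$. Suppose $\kappa\ge1$, and let $S\subseteq V$ be the span.

Put $G=\{0,q/3,2q/3\}$. Averaging over cosets of $G$ gives $V=V'\oplus W$, where the functions in $V'$ are constant on each coset and those in $W$ have sum zero on each coset. Since $h_q(3ay)=h_{q/3}(ay)$, the inductive hypothesis gives $V'\subseteq S$. Thus $S\cap W$ contains the $W$-component $h^\circ$ of $h_q$. It remains to prove $S\cap W=W$.

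The operator $(T\psi)(y)=\psi(4y)$ preserves $S$ and $W$, so these are $\mathbb F_5[T]$-modules. For $1\le c\le\kappa$, let $O_c$ be the set of elements of additive order $3^c$, and let $W_c\subseteq W$ consist of the functions supported on $O_c$. We have $O_1=G\setminus\{0\}$, and every other $O_c$ is a union of cosets. Hence $W=\bigoplus_cW_c$ and $\dim W_1=1$.

Let $c\ge2$. Modulo $3^c$, the element $4$ generates the group of residues congruent to $1$ modulo $3$, which has order $3^{c-1}$. This group acts freely on $O_c$ with two orbits, exchanged by negation. So the odd functions supported on $O_c$ form the module $\mathbb F_5[T]/(T^{3^{c-1}}-1)$. The cosets of $G$ in $O_c$ are the orbits of the subgroup of order three. Therefore $W_c$ is the kernel on this module of
$$\Psi_c(T)=1+T^{3^{c-2}}+T^{2\cdot3^{c-2}},$$
and $W_c\cong\mathbb F_5[T]/(\Psi_c)$. The polynomial $\Psi_c$ is the cyclotomic polynomial of order $3^{c-1}$. It is irreducible over $\mathbb F_5$ because $5$ is a primitive root modulo $3^{c-1}$.

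The $W_c$ are thus simple modules of distinct dimensions $1,2,6,18,\dots$, and every submodule of $W$ is a sum of some of them. For each $c$, the points $q/3^c$ and $q/3^c+q/3$ lie in $O_c$ and in the same coset. The values of $h_q$ there are $-1$ and $1$, so the values of $h^\circ$ there differ. Hence $h^\circ$ has a non-zero component in every $W_c$, and $S\cap W=W$. ∎

## 3.2 The multiplier

**Construction 3.2.** Given $n\ge2$, let $q=3^\kappa$ be the least power of $3$ with $q\ge2n-1$, and put $\gamma=\lceil\log(nq)\rceil$. For $1\le c\le\kappa$, set
$$\ell_c=\gamma+4\cdot3^{c-1},\qquad D_c=\lceil2^{\ell_c}/3^c\rceil,\qquad o_c=\sum_{c'<c}(\ell_{c'}+\gamma).$$
Define
$$D=\sum_{c=1}^\kappa2^{o_c}D_c,\qquad b_0=\sum_{c=1}^\kappa(\ell_c+\gamma)=2(q-1)+2\kappa\gamma.$$
Since $q<6n$, we have $n\le b_0=O(n)$. For non-zero $a\in\mathbb Z/q$, define $g_a:[0,n)\to\{0,1\}$ by
$$g_a(x)=(ax\bmod q)\bmod2.$$

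**Lemma 3.3.** *In Construction 3.2 the following hold.*

1. *$Dx<2^{b_0}$ for all $x\in[0,n)$.*
2. *There are disjoint pairs of positions in $[0,b_0)$, one pair for each $a\ne0$, such that $\mathsf{bit}_j(Dx)=g_a(x)$ for both positions $j$ of the pair and all $x\in[0,n)$.*
3. *If $M$ is a power of $5$, every pointed function $[0,n)\to\mathbb Z/M$ is a linear combination of the $g_a$.*

*Proof.* We have $D_cx<2^{\ell_c+\gamma}$. So the binary expansion of $Dx$ consists of the expansions of the numbers $D_cx$ in disjoint fields. This proves (1).

For (2), take $\gamma\le j<\ell_c$ and put $e=\ell_c-j$. Then
$$0\le\frac{D_cx}{2^j}-\frac{2^ex}{3^c}<\frac n{2^\gamma}\le\frac1{3^c},$$
so $\lfloor D_cx/2^j\rfloor=\lfloor2^ex/3^c\rfloor$. Since $2^ex$ is even and $3^c$ is odd, this quotient has the same parity as the remainder $2^ex\bmod3^c$. Multiplying the remainder by $3^{\kappa-c}$ preserves its parity. Hence
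$$\mathsf{bit}_{o_c+j}(Dx)=g_a(x),\qquad a=2^e3^{\kappa-c}.$$
As $e$ runs from $1$ to $4\cdot3^{c-1}$, the power $2^e$ runs twice through the units modulo $3^c$. Thus each $a$ of additive order $3^c$ occurs twice.

For (3), note that $g_{-a}(x)-g_a(x)=h_q(ax)$ in $\mathbb F_5$. Since $n-1\le(q-1)/2$, every function $\{1,\dots,n-1\}\to\mathbb F_5$ extends to an odd function on $\mathbb Z/q$. By Lemma 3.1, the integer matrix $(g_a(x))_{a\ne0,\;1\le x<n}$ has rank $n-1$ modulo $5$. One of its minors of order $n-1$ is therefore a unit modulo $M$. ∎

## 3.3 The bit permutation

For a permutation $\pi$ of $[0,b)$, let
$$P_\pi=(2,\dots,2):(2^{\pi(0)},\dots,2^{\pi(b-1)}).$$
This tractable layout moves bit $j$ to position $\pi(j)$.

**Theorem 3.4.** *For every $n\ge2$ there are $D$, $M$ and $b=O(n)$ such that each pointed map $f:[0,n)\to[0,n)$ is computed, for some $\pi$, by the tractable chain*
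$$(n):(D),\qquad P_\pi,\qquad(M,\lceil2^b/M\rceil):(1,0).$$
*This chain has width at most $b+1$.*

*Proof.* Take $D$ and $b_0$ from Construction 3.2. Let $M$ be the least power of $5$ with $M\ge4b_0$, and put $b=4M/5$. Then $M\ge n$ and $b_0\le b<16b_0$. The powers $2^0,\dots,2^{b-1}$ are exactly the units modulo $M$. It therefore suffices to find *distinct* units $w_0,\dots,w_{b_0-1}$ with
$$\sum_{j<b_0}w_j\,\mathsf{bit}_j(Dx)\equiv f(x)\pmod M\qquad(0\le x<n).\tag{2}$$
Indeed, we can then define $\pi(j)$ by $2^{\pi(j)}\equiv w_j$ and extend $\pi$ to a permutation arbitrarily, since the other bits of $Dx$ vanish.

First give arbitrary distinct units to the positions in $[0,b_0)$ that belong to none of the pairs in Lemma 3.3(2). Subtract their contribution from $f$. The result is a pointed function, so by Lemma 3.3(3) it equals $\sum_a\lambda_ag_a$ modulo $M$ for some $\lambda_a$.

Now treat the pairs one at a time, giving the pair for $a$ the weights $w$ and $\lambda_a-w$. At least $3M/5$ residues $w$ make both weights units. At most $2(b_0-2)$ residues make one of them equal to a weight already used. Exactly one makes them equal to each other, as $M$ is odd. Since $2b_0\le M/2<3M/5$, a suitable $w$ always remains. The resulting weights satisfy (2). ∎

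If the middle layout need not be tractable, the same multiplier handles large values cheaply.

**Corollary 3.5.** *For $n\ge2$ and $v\ge1$, every pointed map $[0,n)\to[0,2^v)$ has a chain of length three and width $O(n+v)$.*

*Proof.* Let $M$ be the least power of $5$ with $M\ge2^v$. Write the map as $\sum_a\lambda_ag_a$ modulo $M$, with $0\le\lambda_a<M$. Multiply by $D$. Next apply the layout with $b_0$ modes of size $2$ that has stride $\lambda_a$ at one position of the pair for $a$, and stride $0$ elsewhere. Finally reduce modulo $M$. ∎

## 3.4 The category generated by tuple morphisms

A tuple morphism $S\to T$ in [1] matches some entries of $S$ injectively with equal entries of $T$. Its realization is a map $[0,\mathsf{size}(S))\to[0,\mathsf{size}(T))$. It moves the matched digits, discards the other digits of $S$, and sets the other digits of $T$ to zero.

**Corollary 3.6.** *The subcategory of $\mathbf{FinSet}$ generated by realizations of tuple morphisms consists of all pointed maps $[0,n)\to[0,n')$ with $n,n'\ge1$.*

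*Proof.* Realizations are pointed. Conversely, extend a given pointed map by zero to a self-map of $[0,\max(n,n',2))$, and apply Theorem 3.4. Consider the tuple morphisms
$$(n)\to(D,n,2^b),\qquad(2,\dots,2,Dn)\to(2,\dots,2,M),$$
$$(M,2^b)\to(M,n'),\qquad(n',M)\to(n').$$
They match, respectively, the entry $n$, the $b$ entries $2$ according to $\pi$, the entry $M$, and the entry $n'$. Adjacent sizes agree, so the realizations compose. The first three compute the given map, and the last reduces modulo $n'$, which leaves its values unchanged. ∎

# 4 Lower bounds

## 4.1 Two layouts

The following inequality holds regardless of the shape or size of the layout. It depends on the strides being non-negative.

**Lemma 4.1.** *If $B$ is a layout and $u,v,w\ge0$ are integers with $u+v+w<\mathsf{size}(B)$, then*
$$\Phi_B(u+v)\le2\Phi_B(u)+2\Phi_B(v)+\Phi_B(w)+\Phi_B(u+w)+\Phi_B(u+v+w).\tag{3}$$

*Proof.* The function $\Phi_B$ is a non-negative combination of digit functions $\delta(y)=\lfloor\bar y/N\rfloor$, where $\bar y=y\bmod Ns$ and $s\ge2$. It suffices to prove (3) for $\delta$.

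We always have $\delta(u+v)\le\delta(u)+\delta(v)+1$. This gives (3) unless all five digits on its right side vanish. Suppose they do. Then $\bar u+\bar w<2N\le Ns$, so $\bar u+\bar w$ is the residue of $u+w$, and is therefore less than $N$. In the same way, $\bar u+\bar w+\bar v$ is the residue of $u+v+w$ and is less than $N$. Thus $\bar u+\bar v<N$ and $\delta(u+v)=0$. ∎

**Theorem 4.2.** *Let $n\ge49$, and let $f$ be the permutation $(2\;48)(5\;47)$ of $[0,n)$. There are no layouts $A,B$ with $f(x)=\Phi_B(\Phi_A(x))$ for all $x\in[0,n)$, even if $\mathsf{size}(A)>n$ is allowed.*

*Proof.* Suppose $A$ and $B$ exist. Call a triple $(u,v,w)$ with $u+v+w<n$ *carry-free* if
$$(u\bmod P)+(v\bmod P)+(w\bmod P)<P\tag{4}$$
for every prefix product $P$ of $A$. By (1), $\Phi_A$ is additive on all subsums of such a triple. Applying Lemma 4.1 to $\Phi_A(u),\Phi_A(v),\Phi_A(w)$ shows that $f$ satisfies (3) at $(u,v,w)$.

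If $u+v+(w\bmod P)<P$, then (4) holds for every multiple $P'$ of $P$, because $w\bmod P'\le P'-P+(w\bmod P)$. Let $s_1\ge2$ be the first shape entry of $A$.

- (Case 1) Suppose $s_1\ge3$. Take $u=v=1$. Take $w=8$ if $s_1\in\{4,7,8\}$, and $w=6$ otherwise. Then $2+(w\bmod s_1)<s_1$, so the triple is carry-free. Hence
$$48=f(2)\le4+w+(w+1)+(w+2)\le31.$$

- (Case 2) Suppose $s_1=2$. Let $P$ be the least prefix product greater than $4$; it is even. Take $u=1$ and $v=4$. Take $w=P$ if $P\le10$, and $w=6$ otherwise. Then $5+(w\bmod P)<P$, which gives (4) for $P$ and all larger prefix products. The smaller ones lie in $\{1,2,4\}$, and satisfy (4) because $w$ is even. Hence
$$47=f(5)\le2+8+w+(w+1)+(w+5)\le46.$$

Both cases are impossible. ∎

## 4.2 Counting chains

**Lemma 4.3.** *Among the layouts with size and cosize at most $2^b$:*

1. *there are at most $2^{b^2+2b}$ in all;*
2. *at most $2^{6b}\rho!$ are tractable with at most $\rho$ non-zero strides.*

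*Consequently, if $k\ge2$ and $n,n'\le2^\nu$ with $\nu$ an integer, tractable chains of length $k$ and width at most $b$ compute at most*
$$2^{6kb}\,(b!)^{k-2}\,(\nu!)^2\tag{5}$$
*maps $[0,n)\to[0,n')$.*

*Proof.* Let $t(X)$ count the tuples of integers at least $2$ with product at most $X$. We have $t(X)=1$ for $1\le X<2$. For $X\ge2$, induction on $\lfloor X\rfloor$ gives
$$t(X)=1+\sum_{2\le s\le X}t(X/s)\le1+(\pi^2/6-1)X^2\le X^2.$$
So there are at most $4^b$ shapes. Each has at most $b$ modes, and each stride is less than $2^b$. This proves (1).

For (2), choose the shape, the set of modes with non-zero stride, and their order by stride. There are at most $4^b2^b\rho!$ choices. In that order, the strides are determined by the positive integers $d_1$ and $d_{i+1}/(s_id_i)$, whose product is at most $2^b$. There are at most $2^b$ choices for which of these equal $1$, and at most $4^b$ choices for the rest.

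For (5), the first layout has at most $\nu$ modes. In the last layout, a mode of stride at least $n'$ has digit zero on every index that occurs. We may therefore set its stride to zero, which preserves tractability. The remaining non-zero strides are less than $2^\nu$ and at least double at each step, so there are at most $\nu$ of them. Apply (2) with $\rho=\nu$ to these two layouts and with $\rho=b$ to the others. ∎

**Corollary 4.4.**

1. *For fixed $\varepsilon>0$, the proportion of pointed permutations of $[0,n)$ with a tractable chain of length three and width at most $(1-\varepsilon)n$ tends to zero.*
2. *Some layouts of width at most $b$ need width $\Omega(b^2)$ in every tractable chain of length two that computes their function.*

*Proof.* For (1), take $k=3$ and $\nu=\lceil\log n\rceil$. The logarithm of (5) is at most $(1-\varepsilon)n\log n+O(n)$, whereas $\log(n-1)!=n\log n-O(n)$.

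For (2), put $r=\lfloor b/2\rfloor$. The layouts with $r$ modes of size $2$ and strides in $[0,2^r)$ have width at most $2r$, and they give $2^{r^2}$ distinct functions. If all these functions have tractable chains of length two and width at most $w$, then (5) gives $r^2\le12w+2\log((2r)!)$. Hence $w=\Omega(r^2)$. ∎

# 5 Computations with chains

We now match the counting bounds at all widths above a constant multiple of $\log n$. The first step is to add the results of several chains while keeping a copy of the input.

## 5.1 Basic operations

**Lemma 5.1.** *Let $R\ge n\ge2$ be integers. Suppose $f_1,\dots,f_t$ have chains on $[0,n)$ of width at most $b$ and total length $\ell$, and $\sum_if_i(x)<R$ for all $x$. Then $\sum_if_i$ has a chain of length $O(\ell)$ and width $b+O(\log R)$. It can be taken tractable if the given chains are.*

*Proof.* For $x<n$ and $z<R$, write $\langle x,z,y\rangle=x+nz+nRy$. The layout $(n):(1+nR)$ sends $x$ to $\langle x,0,x\rangle$.

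For $L=(s_1,\dots,s_m):(d_1,\dots,d_m)$, the layout
$$(nR,s_1,\dots,s_m):(1,nRd_1,\dots,nRd_m)$$
sends $\langle x,z,y\rangle$ to $\langle x,z,\Phi_L(y)\rangle$, and it is tractable if $L$ is. Modifying the chain for $f_i$ in this way takes $\langle x,z,x\rangle$ to $\langle x,z,f_i(x)\rangle$.

Next, the layout $(n,R,R):(1+nR,n,n)$ sends $\langle x,z,y\rangle$ to $\langle x,z+y,x\rangle$ whenever $z+y<R$. It has three modes, so Lemma 2.3 replaces it by two tractable layouts of width $O(\log R)$.

Perform these two steps for $i=1,\dots,t$, and finish with the projection $(n,R,R):(0,1,0)$. ∎

**Observation 5.2.** Let $a\ge1$. On $[0,n)$, the maps $ax$, $\lfloor x/a\rfloor$ and $x\bmod a$ are given by the tractable layouts $(n):(a)$, $(a,n):(0,1)$ and $(a,n):(1,0)$, preceded if necessary by $(n):(1)$. Moreover,
$$[x\ge a]=\Big\lfloor\frac{(2n-1)\lfloor x/a\rfloor}{n}\Big\rfloor\bmod2\qquad(0\le x<n),$$
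because $(2n-1)y\bmod2n=2n-y>n$ when $0<y<n$. So all four maps have tractable chains of bounded length and width $O(\log(an))$.

## 5.2 Length and width

**Theorem 5.3.** *There is a constant $C$ such that, for $n\ge2$ and $b\ge C\log n$,*
$$k_{\rm tr}(n,b)=\Theta\Big(1+\frac{n\log n}{b\log b}\Big),\qquad k_{\rm all}(n,b)=\Theta\Big(1+\frac{n\log n}{b^2}\Big).$$

*Proof.* There are $n^{n-1}$ pointed maps. A short chain can be lengthened by identity layouts. By Lemma 4.3, chains of length at most $k$ and width at most $b$ therefore compute at most $2^{k(b^2+2b)}$ maps, and tractable ones compute at most $(2^{6b}b!)^k$. Together with $k\ge1$, this gives both lower bounds.

For the upper bounds, fix a pointed map $f$, extended by zero beyond $[0,n)$, and an integer $c$ with $\max(2,\log n)\le c\le n$. We construct two chains of width $O(c)$: a tractable one of length $O(n\log n/(c\log c))$, and an arbitrary one of length $O(1+n\log n/c^2)$. The theorem follows by taking $c=\min(n,\lfloor b/C_1\rfloor)$ for a large constant $C_1$, and then choosing $C$ large enough.

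For a block length $h\ge2$ and $0\le i<\lceil n/h\rceil$, put
$$\sigma_i^h(x)=[x\ge\max(1,ih)]+[x\ge(i+1)h].$$
This equals $1$ exactly when $x\ne0$ and $\lfloor x/h\rfloor=i$.

*Tractable layouts.* Use blocks of length $c$, and put
$$y_i(x)=(x\bmod c)+c\,\sigma_i^c(x)\in[0,3c).$$
By Lemma 5.1 and Observation 5.2, $y_i$ has a tractable chain of bounded length and width $O(\log n)$.

For $0\le j<\lceil\log n/\log c\rceil$, define a pointed map $T_{ij}$ on $[0,3c)$ as follows. For $0\le r<c$, let $T_{ij}(c+r)$ be the $j$th base-$c$ digit of $f(ic+r)$. Let all other values be zero. Then
$$f(x)=\sum_{i,j}c^j\,T_{ij}(y_i(x)).$$
By Theorem 3.4, each summand has a tractable chain of bounded length and width $O(c)$. There are $O(n\log n/(c\log c))$ summands, and Lemma 5.1 adds them.

*Arbitrary layouts.* Put $\nu=\lceil\log n\rceil$ and $t=\lceil c/\nu\rceil$, so that $t\nu\le2c$. Use blocks of length $ct$, and put
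$$y(x)=(x\bmod c)+[x\ge1],\qquad y_i'(x)=(\lfloor x/c\rfloor\bmod t)+t\,\sigma_i^{ct}(x).$$
Define pointed maps $U_i$ on $[0,c+1)$ and $V$ on $[0,3t)$ by
$$U_i(1+r)=\sum_{j<t}\sum_{p<\nu}\mathsf{bit}_p\big(f(ict+jc+r)\big)\,4^{j\nu+p}\qquad(0\le r<c),$$
$$V(t+j)=\sum_{p<\nu}4^{j\nu+p}\qquad(0\le j<t),$$
with all other values zero. Thus $U_i$ lists $t$ values of $f$, and $V$ marks one of them. By Corollary 3.5 and Lemma 5.1, the map
$$S_i(x)=U_i(y(x))+V(y_i'(x))$$
has a chain of bounded length and width $O(c)$.

The addition defining $S_i$ has no carries in base $4$. So bit $2(j\nu+p)+1$ of $S_i(x)$ is set exactly when both summands have a $1$ in base-$4$ position $j\nu+p$. Let $Z$ be the layout with $2t\nu$ modes of size $2$ that has stride $2^p$ at position $2(j\nu+p)+1$ and stride $0$ at even positions. Then $\Phi_Z(S_i(x))$ equals $f(x)$ if $\sigma_i^{ct}(x)=1$, and equals zero otherwise.

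Hence $f=\sum_i\Phi_Z\circ S_i$. There are $\lceil n/(ct)\rceil\le1+n\nu/c^2$ summands, and Lemma 5.1 completes the proof. ∎

## 5.3 Threshold circuits

A *threshold gate* computes $[\sum_zw_zz\ge\theta]$ from Boolean inputs $z$, with integer weights $w_z$ and integer threshold $\theta$. The size of a circuit counts its inputs, gates and outputs. Non-uniform $\mathsf{TC}^0$ consists of the families computed by threshold circuits of bounded depth and polynomial size. We use the classical fact that a gate with at most $s$ inputs can be realized with weights and threshold of absolute value $2^{O(s\log s)}$ [13].

**Theorem 5.4.** *Let $f$ be a pointed map on $[0,2^r)$, with inputs and outputs written in binary.*

1. *If $f$ has a threshold circuit of depth $d\ge1$ and size $s$, then it has a tractable chain of length $d+2$ and width $s^{O(1)}$.*
2. *If $f$ has a chain of length $k$ and width $b$, then it has a threshold circuit of depth $k+2$ and size $O((b+1)^{k+2})$.*

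*In particular, Theorem D holds.*

*Proof.* For (1), we evaluate the circuit in stages $0,\dots,d$. Stage $0$ outputs the input bits $x_j$ and the bit $e=[-\sum_jx_j<0]$. For $0<i<d$, stage $i$ copies all existing bits and evaluates the gates of depth $i$. Stage $d$ produces only the output bits, by copying or by evaluating a gate.

We copy a bit $z$ as $[-z<0]$, and we evaluate a gate as
$$\Big[(\theta-1)e-\sum_zw_zz<0\Big].$$
For a non-zero input we have $e=1$, so all gates are evaluated correctly. For the input $0$ all bits remain zero, and the output is correct because $f(0)=0$.

Every bit produced has the form $[\ell<0]$, where $\ell$ is a linear form without constant term. If $R>|\ell|$, then $[\ell<0]=\lfloor\ell/R\rfloor\bmod2$, and $R=2^{O(s\log s)}$ suffices. So Lemma 2.6 computes stage $i$ by a chain $X_i,Y_i$ of width $s^{O(1)}$. Absorbing each $Y_{i-1}$ into $X_i$ leaves $d+2$ layouts, the last of which is a projection. Theorem 2.5 makes the chain tractable without lengthening it.

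For (2), we claim that the index $y_i$ obtained after $i$ layouts is an integer combination $\sum_{z\in Z_i}w_zz$, where $Z_i$ is a set of at most $r(b+1)^i$ inputs and gates, all of depth at most $i$. For $i=0$, take the input bits. For any positive integer $N$,
$$\Big\lfloor\frac{y_i}N\Big\rfloor=\sum_{z\in Z_i}\Big\lfloor\frac{w_z}N\Big\rfloor z+\sum_{h=1}^{|Z_i|}\Big[\sum_{z\in Z_i}(w_z\bmod N)\,z\ge hN\Big].\tag{6}$$
By (1), $y_{i+1}$ is an integer combination of at most $b$ such quotients. Adding at most $b|Z_i|$ gates to $Z_i$ therefore proves the claim for $i+1$.

Finally, $\mathsf{bit}_p(y_k)=\lfloor y_k/2^p\rfloor-2\lfloor y_k/2^{p+1}\rfloor$ for $p<b$. By (6), this is an integer combination of nodes of depth at most $k+1$, and one further gate tests whether it is at least $1$. Since $r\le b$, the total size is $O((b+1)^{k+2})$. ∎

**Remark 5.5.** The width bounds of Section 4.2 come from counting and do not name a hard map. By Theorem 5.4(1), a superpolynomial width bound for an explicit family, even against tractable chains of length four, would give a superpolynomial size bound for that family against depth-two threshold circuits with unrestricted weights.
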